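# LIMITS OF FORWARD-BACKWARD STEPS FOR CONVEX AND NON-CONVEX MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-backward-forward methods correct each forward-backward step using the operator itself. We ask when a mixed variational inequality in $\mathbb R^d$ can be solved from values of the forward-backward map alone. The operator is $L$-Lipschitz, a Minty condition holds, and the function satisfies the prox-convexity inequality with value $\alpha$ at the forward points. For convex functions on compact convex sets, every relative residual can be reached with a number of evaluations independent of $d$ if and only if $L\le\alpha$. For $L>\alpha$, every randomized method needs exponentially many evaluations in $d$ to reach some fixed accuracy, even when the function is zero. For non-convex prox-convex functions this lower bound holds for every ratio $L/\alpha>0$, although the projected Tseng method has a dimension-free rate when $L<\alpha$. If the operator is monotone, both obstructions disappear and a residual $O(1/n)$ is attained.

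**Keywords.** Non-convex variational inequalities, prox-convexity, forward-backward splitting, Minty condition, oracle complexity.

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^d$ be non-empty, closed and convex, and let $\mathcal F:\mathcal C\to\mathbb R^d$ and $h:\mathcal C\to\mathbb R$ be given. We study the mixed variational inequality (MVI)

$$\text{find }\bar x\in\mathcal C:\quad\langle\mathcal F\bar x,x-\bar x\rangle+h(x)-h(\bar x)\ge0\quad\forall x\in\mathcal C,\tag{1.1}$$

and write $\Omega$ for its solution set. The choice $h=0$ gives the classical variational inequality. Non-convex $h$ arise, for example, in oligopoly models with concave costs.

Grad and Lara introduced prox-convex functions [4] and applied the golden ratio algorithm to MVI (1.1) with such $h$ [5]. Izuchukwu, Shehu and Okeke [8] treated the forward-reflected-backward method. Okeke and Bello [12] then proposed two inertial versions of Tseng's method [17], the second of which is the following.

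**Algorithm 1.1.** *Relaxed Inertial Forward-Backward-Forward Method* [12]. For $\theta\in[0,1]$ and $\rho\in(0,\frac12)$, iterate

$$z^n=u^n+\theta(u^n-u^{n-1}),\qquad y^n=\mathcal Tz^n,\qquad u^{n+1}=(1-\rho)u^n+\rho\Big(y^n+\tfrac1\alpha(\mathcal Fz^n-\mathcal Fy^n)\Big).$$

Here $\alpha$ is the prox-convex value of $h$, and

$$\mathcal Tz:=\operatorname{Prox}_{h+\iota_{\mathcal C}}\big(z-\tfrac1\alpha\mathcal Fz\big)$$

is the forward-backward map. The hypotheses of [12] include $L$-Lipschitz continuity of $\mathcal F$, a Minty condition, and $\ell:=L/\alpha<1$. The step $1/\alpha$ is dictated by $h$, so each problem comes with one map $\mathcal T$, whose fixed points are its solutions.

All these methods use values of $\mathcal F$ outside the composition $\mathcal T$. So do the methods in [2, 16] for the Minty condition, and the method of Ryu and Vũ [15], which allows any resolvent step for monotone operators. Is this extra access necessary? For instance, could a better inertial or averaging rule replace the correction in Algorithm 1.1?

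In this paper we answer the question for arbitrary algorithms. The table gives the number of evaluations of $\mathcal T$ for reaching $\|z-\mathcal Tz\|\le\varepsilon\operatorname{diam}\mathcal C$, for compact $\mathcal C$ and fixed $\ell$, under Assumption 3.1 below. The lower bounds hold for some $\varepsilon,c>0$ depending only on $\ell$.

| Problem class | Evaluations | Theorem |
|---|---|---|
| $h$ non-convex and prox-convex, any $\ell>0$ | at least $2^{cd}$ | 5.4(b) |
| $h=0$, $\ell>1$ | at least $2^{cd}$ | 5.4(a) |
| $h$ convex, $\ell=1$ | bounded independently of $d$ | 3.6(b) |
| $h$ convex, $\ell<1$ | polynomial in $1/\varepsilon$, independent of $d$ | 3.6(a) |
| $\mathcal F$ monotone, any $\ell>0$ | $O(1/\varepsilon)$, independent of $d$ | 4.3 |

The lower bounds are the main result. Exponential bounds are known for general Lipschitz fixed point problems [7, 14], and we reduce from them. The difficulty is that the Minty condition makes MVI (1.1) easy when $\mathcal F$ is accessible. We build problems in which $\mathcal F$ reveals the solution but the backward step erases that information. We know of no earlier separation of this kind.

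## 2. Preliminaries

We write $\iota_{\mathcal C}$ for the indicator function of $\mathcal C$ and $P_{\mathcal C}$ for the projection onto it. The set of minimizers of $h+\frac12\|\cdot-v\|^2$ over $\mathcal C$ is $\operatorname{Prox}_{h+\iota_{\mathcal C}}(v)$.

**Definition 2.1.** The function $h$ satisfies the *prox inequality at* $v\in\mathbb R^d$ with value $\alpha>0$ if $\operatorname{Prox}_{h+\iota_{\mathcal C}}(v)$ is non-empty and each of its elements $y$ satisfies

$$h(y)-h(x)\le\alpha\langle y-v,x-y\rangle\quad\forall x\in\mathcal C.\tag{2.1}$$

It is *prox-convex on* $\mathcal C$ [4] if this holds at every $v\in\mathcal C$.

Adding (2.1) for two minimizers shows that $y$ is unique.

**Lemma 2.2** (Rubinstein [14, Section 4]). *Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^m$. There are absolute constants $K_0\ge1$ and $\varepsilon_0,c_0\in(0,1)$ such that the following holds for all large $m$. Suppose a randomized algorithm finds, for every $K_0$-Lipschitz $U:\mathbb B\to\mathbb B$ and with probability at least $2/3$, a point $\xi$ with $\|U\xi-\xi\|\le\varepsilon_0$. Then it evaluates $U$ at least $2^{c_0m}$ times in the worst case.*

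The result in [14] concerns a cube with the normalized Euclidean norm. To obtain this form, scale the cube into $\mathbb B$ and precompose with the projection onto it.

Next fix $\nu\in(0,1)$ and put

$$\gamma:=\cos\frac{\pi\nu}2,\qquad\tau_n:=\prod_{j=1}^n\Big(1-\frac\nu j\Big)\le(n+1)^{-\nu},\qquad p_k:=\tau_{k-1}-\tau_k>0,$$

with $\tau_0=1$. Then $\sum_{k>n}p_k=\tau_n$, and the binomial series gives $1-\sum_{k\ge1}p_k\zeta^k=(1-\zeta)^\nu$ for $|\zeta|\le1$. These are the Grünwald–Letnikov weights; see [9]. For a square-summable sequence $Y=(Y^n)_{n\in\mathbb Z}$ in $\mathbb R^d$, define

$$(DY)^n:=Y^n-\sum_{k\ge1}p_kY^{n-k},\qquad[Y]^2:=\frac12\sum_{k\ge1}p_k\sum_{n\in\mathbb Z}\|Y^n-Y^{n-k}\|^2.$$

Inner products and norms of sequences are the usual square-sum ones.

**Lemma 2.3.** *For square-summable $X,Y$ the following hold.*

(a) $\langle DY,Y\rangle=[Y]^2$ *and* $\|DY\|^2\le2[Y]^2$.

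(b) $|\langle DY,X\rangle|\le\gamma^{-1}[Y][X]$.

(c) $[Y-DY]\le[Y]$. *If $\nu\le\frac14$, then* $[Y]^2-[Y-DY]^2\ge\frac12\|DY\|^2$.

(d) *If $Y^n=0$ for $n<0$, then* $\sum_{n\ge0}\tau_n\|Y^n\|^2\le2[Y]^2$.

*Proof.* Part (a) follows by expanding the squares and by Jensen's inequality. For (d), keep only the terms with $k>n\ge0$ in $[Y]^2$.

The Fourier symbol of $D$ is $a(\omega)=(1-e^{i\omega})^\nu$. It satisfies $\operatorname{Re}a\ge\gamma|a|$, $|a|\le2^\nu$ and $|1-a|\le1$. By Parseval's identity, $[Y]^2=\int\operatorname{Re}a\,|\hat Y|^2$. Part (b) now follows from the Cauchy–Schwarz inequality. The difference $[Y]^2-[Y-DY]^2$ has the symbol

$$\operatorname{Re}a\,(1-|1-a|^2)=\operatorname{Re}a\,(2\operatorname{Re}a-|a|^2)\ge0.$$

For $\nu\le\frac14$ this is at least $\gamma(2\gamma-2^\nu)|a|^2\ge\frac12|a|^2$. □

## 3. Proposed Method

Our standing hypotheses are as follows.

**Assumption 3.1.**

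(A1) $\mathcal F$ is $L$-Lipschitz on $\mathcal C$.

(A2) $h$ satisfies the prox inequality with value $\alpha$ at every forward point $z-\frac1\alpha\mathcal Fz$, $z\in\mathcal C$.

(A3) (Minty condition) $\langle\mathcal Fx,x-\bar x\rangle+h(x)-h(\bar x)\ge0$ for all $x\in\mathcal C$ and $\bar x\in\Omega$.

(A4) $\Omega\ne\emptyset$.

In [12], $h$ is assumed prox-convex on $\mathcal C$, but the proofs apply (2.1) at forward points. This is why we state (A2) as above. The problems in Section 5 have both properties. A lower semicontinuous convex $h$ satisfies (A2) with $\alpha=1$, and other step sizes are then covered by scaling $(\mathcal F,h)$.

Put $f=\mathcal F/\alpha$, $H=h/\alpha$ and $\Phi=I-f$. Then (A2) reads

$$H(x)\ge H(\mathcal Tz)+\langle\Phi z-\mathcal Tz,x-\mathcal Tz\rangle\quad\forall x,z\in\mathcal C,\tag{3.1}$$

which implies that $\Omega$ is the fixed point set of $\mathcal T$. Given $\bar x\in\Omega$, replace $f$ by $f-f\bar x$ and $H$ by $H+\langle f\bar x,\cdot-\bar x\rangle-H(\bar x)$. This preserves (A1), (A3), monotonicity and (3.1), with the same $\mathcal T$. In Sections 3 and 4 we therefore assume

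$$f\bar x=0,\qquad H\ge0=H(\bar x).\tag{3.2}$$

**Definition 3.2.** A *$\mathcal T$-method* is a possibly randomized algorithm that knows $\mathcal C,h,\alpha,L$, may perform any computation, and learns about $\mathcal F$ only by evaluating $\mathcal T$ at points of $\mathcal C$. For compact $\mathcal C$, an *$\varepsilon$-solution* is a point $z\in\mathcal C$ with $\|z-\mathcal Tz\|\le\varepsilon\operatorname{diam}\mathcal C$.

**Remark 3.3.** We recall what separate access to $\mathcal F$ achieves; compare [17] and [12, (3.11)]. For $u\in\mathcal C$ let $y=\mathcal Tu$ and $v=y+fu-fy$. By (3.1) and (A3), $\langle u-v,y-\bar x\rangle\ge0$. Hence

$$\|v-\bar x\|^2\le\|u-\bar x\|^2-\|u-y\|^2+\|v-y\|^2\le\|u-\bar x\|^2-(1-\ell^2)\|u-y\|^2.$$

For $\ell<1$, the iteration $u\mapsto P_{\mathcal C}v$ thus finds an $\varepsilon$-solution within $\lceil(1-\ell^2)^{-1}\varepsilon^{-2}\rceil$ steps, whether or not $h$ is convex.

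If $h=0$ and $\ell\ge1$, run the same iteration with step $1/(2L)$. Nonexpansiveness of $P_{\mathcal C}$ gives $\|y-\mathcal Ty\|\le3\ell\|u-y\|$ for the original $\mathcal T$, so $O(\ell^2\varepsilon^{-2})$ steps suffice.

Our first $\mathcal T$-method is a Mann mean value iteration [11] with the heavy-tailed weights of Section 2. Its analysis follows the multiplier idea of Zames and Falb [19].

**Algorithm 3.4.** *Averaged Forward-Backward Method*

(1) Choose $\nu\in(0,1)$ and $u^0\in\mathcal C$. Set $n:=0$.

(2) Compute
$$z^n=\tau_nu^0+\sum_{k=1}^np_ky^{n-k},\qquad y^n=\mathcal Tz^n.$$

(3) Increase $n$ by one and repeat Step 2.

Every $z^n$ lies in $\mathcal C$. For the analysis, fix $N\ge1$ and translate so that $\bar x=0$. Let $Y^n=y^n$ for $0\le n<N$ and $Y^n=0$ otherwise, and put $Z=Y-DY$. Then every $Z^n$ lies in $\mathcal C$, and

$$z^n=Z^n+\tau_nu^0,\qquad z^n-y^n=\tau_nu^0-(DY)^n\qquad(0\le n<N).\tag{3.3}$$

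**Lemma 3.5.** *Let Assumption 3.1 hold with $h$ convex and $\ell\le1$. Then*

$$[Y]^2-\frac\ell\gamma[Y][Z]\le2\|u^0\|\sum_{n=0}^{N-1}\tau_n\|Y^n\|.\tag{3.4}$$

*Proof.* Put $X^n=fZ^n$. This sequence is square-summable because $f0=0$, and $[X]\le\ell[Z]$ by (A1).

Convexity gives $H(Z^n)\le\sum_kp_kH(Y^{n-k})$, so $\sum_nH(Z^n)\le\sum_nH(Y^n)$. Summing (A3) at the points $Z^n$, $n\in\mathbb Z$, we obtain

$$\langle X,Z\rangle+\sum_nH(Y^n)\ge0.\tag{3.5}$$

Now take $x=0$ and $z=z^n$ in (3.1). Since $\Phi$ is $2$-Lipschitz, (3.3) gives, for $0\le n<N$,

$$H(Y^n)\le\langle\Phi z^n-Y^n,Y^n\rangle\le\langle Z^n-X^n-Y^n,Y^n\rangle+2\tau_n\|u^0\|\|Y^n\|.$$

Summing and using (3.5) yields

$$\langle DY,Y\rangle+\langle DY,X\rangle\le2\|u^0\|\sum_{n<N}\tau_n\|Y^n\|.$$

Apply Lemma 2.3(a) and (b). □

**Theorem 3.6.** *Let Assumption 3.1 hold with $h$ convex. For Algorithm 3.4 put $r_N:=\min_{n<N}\|z^n-\mathcal Tz^n\|$.*

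(a) *If $\ell<1$ and $\nu$ is chosen with $\gamma>\ell$, then for every $\bar x\in\Omega$*
$$r_N\le\frac{5\|u^0-\bar x\|}{(1-\ell/\gamma)\sqrt{1-\nu}}\,N^{-\nu/2}.$$

(b) *If $\ell\le1$, $\nu\le\frac14$ and $\Delta:=\operatorname{diam}\mathcal C<\infty$, then* $r_N\le(6\nu^2+5N^{-\nu/2})\Delta$.

*Proof.* Let $\sigma_N=\sum_{n<N}\tau_n\le N^{1-\nu}/(1-\nu)$. By (3.3) and $\tau_n\le1$,

$$\sqrt N\,r_N\le\sqrt{\sigma_N}\,\|u^0\|+\|DY\|.\tag{3.6}$$

(a) By Lemma 2.3(c), the left side of (3.4) is at least $(1-\ell/\gamma)[Y]^2$. By Lemma 2.3(d), the right side is at most $2\sqrt{2\sigma_N}\|u^0\|[Y]$. Hence

$$\|DY\|\le\sqrt2\,[Y]\le\frac{4\sqrt{\sigma_N}\,\|u^0\|}{1-\ell/\gamma},$$

and (3.6) gives the claim.

(b) We have $\gamma^{-2}=1+\tan^2(\pi\nu/2)\le1+3\nu^2$. Therefore

$$\frac\ell\gamma[Y][Z]\le\frac{1+3\nu^2}2[Y]^2+\frac12[Z]^2.$$

Also $[Y]^2=\langle DY,Y\rangle\le\sqrt N\Delta\|DY\|$. Then (3.4) and Lemma 2.3(c) give

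$$\|DY\|^2\le6\nu^2\sqrt N\Delta\|DY\|+8\sigma_N\Delta^2.$$

Thus $\|DY\|\le(6\nu^2\sqrt N+\sqrt{8\sigma_N})\Delta$. Insert this in (3.6) and use $(1+\sqrt8)\sqrt{4/3}<5$. □

## 4. Second Proposed Method

For monotone $\mathcal F$ we need neither convexity of $h$ nor a restriction on $\ell$. We take $\theta=1$ in Algorithm 1.1, delete the correction, and add a Halpern anchor [6]. Cai and Zheng [1] combined anchoring with the reflection of [10], using small steps and separate access to $\mathcal F$. Our proof also uses a gap function as a Lyapunov function, an idea found in [3, 13].

**Algorithm 4.1.** *Anchored Reflected Forward-Backward Method*

(1) Put $\rho=\frac1{8(1+\ell)}$, $k=12/\rho$ and $\beta_n=\frac k{n+2k}$. Choose $u^0=u^1\in\mathcal C$. Set $n:=1$.

(2) Compute
$$\begin{cases}z^n=\beta_nu^0+(1-\beta_n)(2u^n-u^{n-1}),\\ y^n=\mathcal Tz^n,\\ u^{n+1}=(1-\rho)u^n+\rho y^n.\end{cases}$$

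(3) Increase $n$ by one and repeat Step 2.

All points stay in $\mathcal C$, because $2u^n-u^{n-1}=(1-2\rho)u^{n-1}+2\rho y^{n-1}$ for $n\ge2$.

In this section we translate so that $u^0=0$. With $s_n=1-\beta_n$ and $v_0=0$, define for $n\ge1$

$$v_n=y^n-u^n,\quad e_n=v_n-v_{n-1},\quad x_n=s_nu^{n+1},\quad\chi_n=\Phi z^n-\Phi x_n,\quad q_n=\chi_n-(1-\rho)v_n.$$

Then $x_n\in\mathcal C$ and $z^n=x_n-\rho s_ne_n$, so $\|\chi_n\|\le\frac18\|e_n\|$. Moreover,

$$a_n:=\Phi z^n-y^n=q_n-fx_n-\beta_nu^{n+1}.\tag{4.1}$$

Let $\eta_1=H(u^0)$ and $\eta_{n+1}=(1-\rho)\eta_n+\rho H(y^n)\ge0$. Set

$$\Gamma_n=\eta_n-H(y^n)+\langle a_n,v_n\rangle,\qquad B_n=\tfrac{1-\rho}2\|v_n\|^2-\langle\chi_n,v_n\rangle+\tfrac18\|e_n\|^2,$$

$$E_n=(1-\rho)\Gamma_n+B_n,\qquad W_n=\langle fx_n,u^{n+1}\rangle+\eta_{n+1}+\tfrac12\|u^{n+1}\|^2,$$

$$A_n=\frac{\rho s_n}{s_n-s_{n-1}}=\frac\rho k(n+k)(n+2k-1).$$

The pair $(u^n,\eta_n)$ is a convex combination of points of the graph of $H$, so (3.1) gives $\Gamma_n\ge0$. From $|\langle\chi_n,v_n\rangle|\le\frac1{16}(\|v_n\|^2+\|e_n\|^2)$ we get $B_n\ge\frac38\|v_n\|^2+\frac1{16}\|e_n\|^2$, and

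$$\|q_n\|^2\le\big(\|v_n\|+\tfrac18\|e_n\|\big)^2\le3B_n,\qquad B_n\le\tfrac9{16}\|v_n\|^2+\tfrac3{16}\|e_n\|^2.\tag{4.2}$$

**Lemma 4.2.** *Let Assumption 3.1 hold with $\mathcal F$ monotone on $\mathcal C$. Then $A_{n+1}E_n-W_n$ is non-increasing for $n\ge1$.*

*Proof.* Let $n\ge2$. Apply (3.1) with $z=z^{n-1}$ and $x=y^n$. Since $y^n-y^{n-1}=v_n-(1-\rho)v_{n-1}$, this gives

$$\Gamma_n\le(1-\rho)\Gamma_{n-1}+\langle a_n-a_{n-1},v_n\rangle.\tag{4.3}$$

We split the last term according to (4.1). First,

$$\begin{aligned}\langle q_n-q_{n-1},v_n\rangle={}&\langle\chi_n,v_n\rangle-\langle\chi_{n-1},v_{n-1}\rangle-\langle\chi_{n-1},e_n\rangle\\&-\tfrac{1-\rho}2\big(\|v_n\|^2-\|v_{n-1}\|^2+\|e_n\|^2\big)\\ \le{}&B_{n-1}-B_n-\tfrac14\|e_n\|^2,\end{aligned}$$

where we used $|\langle\chi_{n-1},e_n\rangle|\le\frac18\|e_{n-1}\|^2+\frac1{32}\|e_n\|^2$.

Second, we have

$$x_n-x_{n-1}=\rho s_n(v_n+u^n/A_n),\qquad\beta_nu^{n+1}-\beta_{n-1}u^n=\rho\beta_nv_n-\rho s_nu^n/A_n.$$

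By monotonicity between $x_n$ and $x_{n-1}$, the remaining part of $\langle a_n-a_{n-1},v_n\rangle$ is at most $-\rho\beta_n\|v_n\|^2+J_n/A_n$, where

$$J_n=\langle fx_n-fx_{n-1},u^n\rangle+\rho s_n\langle u^n,v_n\rangle.$$

From $\eta_{n+1}-\eta_n=\rho(\langle a_n,v_n\rangle-\Gamma_n)$ and (4.1),

$$W_n-W_{n-1}=J_n+\rho\langle q_n,v_n\rangle-\rho\Gamma_n+\rho^2(\tfrac12-\beta_n)\|v_n\|^2.$$

As $\beta_n\le\frac12$, (4.2) gives $J_n\le W_n-W_{n-1}+3\rho E_n$. It also gives $\rho\beta_n\|v_n\|^2+\frac14\|e_n\|^2\ge\rho\beta_nB_n$. Substituting these estimates in (4.3) and multiplying by $A_n$, we obtain

$$\big(A_n(1+\rho\beta_n)-3\rho\big)E_n-W_n\le A_nE_{n-1}-W_{n-1}.$$

Finally, $E_n\ge0$, and $\rho k=12$ implies

$$A_{n+1}-A_n+3\rho=\frac\rho k(2n+6k)\le\frac{\rho^2}2(n+k)\le\rho\beta_nA_n.\qquad\square$$

**Theorem 4.3.** *Let Assumption 3.1 hold with $\mathcal F$ monotone on $\mathcal C$, and let $\bar x\in\Omega$. Put*

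$$G=\tfrac1\alpha\big(\langle\mathcal Fu^0,u^0-\mathcal Tu^0\rangle+h(u^0)-h(\mathcal Tu^0)\big),\qquad R^2=\|u^0-\bar x\|^2+G.$$

*Then Algorithm 4.1, in which $k=96(1+\ell)$, satisfies*

$$\|z^n-\mathcal Tz^n\|\le\frac{13kR}{n+2k}\quad\forall n\ge1.$$

*Proof.* Inequality (3.1) with $x=\bar x$, and monotonicity between $x_n$ and $\bar x$, give respectively

$$\langle a_n,u^{n+1}-\bar x\rangle\ge\eta_{n+1}-(1-\rho)\Gamma_n,\qquad\langle fx_n,u^{n+1}-\bar x\rangle\ge\beta_n\langle fx_n,u^{n+1}\rangle.$$

By (4.1) and $\eta_{n+1}\ge0$, it follows that

$$\langle q_n,u^{n+1}-\bar x\rangle\ge\beta_nW_n-(1-\rho)\Gamma_n+\tfrac{\beta_n}2\big(\|u^{n+1}-\bar x\|^2-\|\bar x\|^2\big).$$

Young's inequality and (4.2) then yield

$$W_n\le3E_n/\beta_n^2-\tfrac14\|u^{n+1}-\bar x\|^2+\tfrac12\|\bar x\|^2.\tag{4.4}$$

At $n=1$ we have $e_1=v_1$, $E_1\le\Gamma_1+\|v_1\|^2=G$ and $A_2\le25$. By monotonicity,

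$$W_1\ge\langle f0,\rho v_1\rangle\ge-\rho\ell\|\bar x\|\|v_1\|\ge-R^2/16.$$

Since $A_{n+1}\beta_n^2\ge6$, Lemma 4.2 and (4.4) give

$$3E_n/\beta_n^2+\tfrac14\|u^{n+1}-\bar x\|^2\le26R^2.$$

Now $z^n-y^n=-\beta_nu^{n+1}-(1-\rho)v_n-\rho s_ne_n$. By (4.2) and the Cauchy–Schwarz inequality,

$$\|z^n-y^n\|\le\beta_n\big(\|\bar x\|+\|u^{n+1}-\bar x\|\big)+\sqrt{3E_n}\le(1+\sqrt{130})\beta_nR\le13\beta_nR.\qquad\square$$

**Remark 4.4.** Suppose $u^0=\mathcal Tx$ with $x\in\mathcal C$. Then (3.1) gives

$$\|u^0-\mathcal Tu^0\|^2\le G\le\langle\Phi x-\Phi u^0,u^0-\mathcal Tu^0\rangle,$$

so $G\le(1+\ell)^2\|x-u^0\|^2$. For compact $\mathcal C$ this yields $R\le(2+\ell)\operatorname{diam}\mathcal C$.

The order $1/n$ in Theorem 4.3 is optimal among dimension-free bounds for deterministic methods. Indeed, for $h=0$ and $\mathcal C=\mathbb R^d$, evaluating $\mathcal T$ amounts to evaluating $\mathcal F$, and the lower bound of [18] applies.

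## 5. Hard Instances

We now show that Theorem 3.6 fails for every $\mathcal T$-method if either convexity or the bound $\ell\le1$ is removed. The feasible set joins a thin spherical cap to $2^m$ distant vertices, one of which is the solution. The map $\mathcal T$ returns points of the cap until the method either guesses that vertex or solves a Brouwer problem on the cap.

### 5.1. Construction

Take $\alpha=1$. Let $\ell>0$ and $M\in\{0,1\}$ satisfy $\ell+M>1$. Choose $\lambda\in(0,\ell)$ with $\lambda+M>1$. Then choose $\delta\in(0,\frac12]$ with

$$\delta^2<\min\{\lambda,\ \lambda+M-1\},\tag{5.1}$$

and small enough for Lemma 5.1. These choices do not depend on the dimension.

Let $m\ge2$ and $d=2m+2$. Write the points of $\mathbb R^d$ as

$$z=(x,\ t/\delta,\ p/\delta^2),\qquad x=(\sigma,\xi)\in\mathbb R\times\mathbb R^m,\quad t\in\mathbb R,\quad p\in\mathbb R^m.$$

Let $\mathcal Q=[-m^{-1/2},m^{-1/2}]^m$. Its vertices are unit vectors and form a set $\mathcal W$. Define

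$$K=\{x:\|x\|\le1,\ \sigma\ge\sqrt{1-\delta^2}\},$$

$$\mathcal C=\{z:\ 0\le t\le1,\ x\in(1-t)K,\ p\in t\mathcal Q\},\qquad h_0(z)=M(1-t-\|x\|).$$

The set $\mathcal C$ is the convex hull of $K\times\{0\}\times\{0\}$ and the points $z_w=(0,1/\delta,w/\delta^2)$, $w\in\mathcal W$. We call all these points its generators. Its diameter $\Delta$ is at most $3\delta^{-2}$. On $\mathcal C$ we have $\|\xi\|\le\delta$, and $h_0$ is concave and nonnegative.

The hidden data are a vertex $w\in\mathcal W$ and a $K_0$-Lipschitz map $U:\mathbb B\to\mathbb B$. For $z\in\mathcal C$ put

$$V=\delta U(\xi/\delta)-\xi,\qquad\xi'=\xi+\delta V,\qquad S=\big(\sqrt{1-\|\xi'\|^2},\ \xi'\big),\qquad\psi=\max\{\delta\varepsilon_0-\|V\|,0\},$$

$$\mu=\lambda+t+\sigma,\qquad\kappa=t-\langle p,w\rangle,\qquad\varphi=\mu-1+2t+\psi-8\kappa/\delta^2.$$

Since $\|\xi'\|\le\delta$, the vector $S$ is a unit vector in $K$. We also have

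$$1<1+\lambda-\delta^2\le\mu\le1+\lambda,\qquad0\le\kappa\le2,\qquad-16\delta^{-2}\le\varphi\le\lambda+3,\tag{5.2}$$

and $\kappa=0$ only if $p=tw$. With the constant $\Lambda=m(\lambda+25)\delta^{-4}$, define

$$\mathcal F_0z=\big(x-\mu S,\ \ \Lambda\delta,\ \ -(\Lambda+\varphi)\delta^2w\big).\tag{5.3}$$

**Lemma 5.1.** *If $\delta$ is small enough in terms of $\ell,\lambda,K_0$, then $\mathcal F_0$ is $\ell$-Lipschitz on $\mathcal C$.*

*Proof.* Implied constants depend only on $\lambda$ and $K_0$. As functions of $z$, the quantities $t$ and $\kappa$ are $O(\delta)$-Lipschitz, while $\mu,V,\xi',\psi$ are $O(1)$-Lipschitz. Hence the last block of (5.3) is $O(\delta)$-Lipschitz. The middle block is constant.

Let $S_0=\sqrt{1-\|\xi'\|^2}$. Then $1-S_0$ lies in $[0,\delta^2]$ and is $O(\delta)$-Lipschitz. The first block of (5.3) equals

$$\big(-\lambda-t+\mu(1-S_0),\ \ -\lambda\xi-(1+\lambda)\delta V+(1+\lambda-\mu)\xi'\big).$$

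Since $|1+\lambda-\mu|\le\delta^2$ and $\|\xi'\|\le\delta$, every term except $-\lambda\xi$ is $O(\delta)$-Lipschitz. So $\mathcal F_0$ is $(\lambda+O(\delta))$-Lipschitz, and $\lambda<\ell$. □

**Lemma 5.2.** *The pair $(\mathcal F_0,h_0)$ satisfies (A2)–(A4), and $\Omega=\{z_w\}$. Moreover, $\mathcal Tz=P_{\mathcal C}(z-\mathcal F_0z)$ for $z\in\mathcal C$.*

*Proof.* Because $h_0\ge0$, the following holds for every $v\in\mathbb R^d$:

$$h_0(P_{\mathcal C}v)=0\ \Longrightarrow\ \operatorname{Prox}_{h_0+\iota_{\mathcal C}}(v)=\{P_{\mathcal C}v\}\text{ and (2.1) holds at }v.\tag{5.4}$$

The first block of $v=z-\mathcal F_0z$ is $\mu S$, with $\mu>1$. For each $t'\in[0,1]$, the point of $(1-t')K$ nearest to $\mu S$ is $(1-t')S$. Hence $h_0(P_{\mathcal C}v)=0$. This proves (A2) and the formula for $\mathcal T$.

Let a bar denote values at $z_w$. Then $\bar\mu=1+\lambda$ and $\bar\varphi\ge2+\lambda$. For $z\in\mathcal C$, the bound $\|x\|\le1-t$ gives

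$$\langle\mathcal F_0z_w,z-z_w\rangle=-(1+\lambda)\langle\bar S,x\rangle+\Lambda\kappa+\bar\varphi\,(1-t+\kappa)\ge0.$$

As $h_0(z)\ge0=h_0(z_w)$, we conclude that $z_w\in\Omega$.

For $z\in\mathcal C$ put $r=\|x\|$. By (5.3),

$$\langle\mathcal F_0z,z-z_w\rangle=r^2-\mu\langle S,x\rangle+\Lambda\kappa+\varphi\,(1-t+\kappa).$$

Using $r^2-\mu r+(\mu-1+t)(1-t)=(1-t-r)(\mu-1+t-r)$, we obtain

$$\begin{aligned}\langle\mathcal F_0z,z-z_w\rangle+h_0(z)-h_0(z_w)={}&\mu\big(r-\langle S,x\rangle\big)+(1-t-r)(M+\mu-1+t-r)\\&+(1-t)(t+\psi)+\kappa\big(\Lambda+\varphi-8(1-t)\delta^{-2}\big).\end{aligned}\tag{5.5}$$

By (5.1) and (5.2),

$$M+\mu-1+t-r\ge M+\lambda-\delta^2-1>0,\qquad\Lambda+\varphi-8(1-t)\delta^{-2}>0.$$

So all four terms in (5.5) are nonnegative.

Suppose they all vanish. Then $x=(1-t)S$ and $p=tw$, and either $t=1$ or $t=\psi=0$. In the second case $x=S$, so $\xi=\xi'$ and $V=0$. This gives $\psi=\delta\varepsilon_0>0$, a contradiction. Hence $t=1$ and $z=z_w$.

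Thus (5.5) is positive for $z\ne z_w$. Such a point violates (1.1) with the test point $z_w$. Therefore $\Omega=\{z_w\}$, and (A3) holds. □

The next lemma shows that the backward step hides $w$.

**Lemma 5.3.** *If $z\in\mathcal C$ satisfies $\langle p,w\rangle\le\delta^2t$ and $\|V\|>\delta\varepsilon_0$, then $\mathcal Tz=(S,0,0)$ and $\|z-\mathcal Tz\|>\delta^2\varepsilon_0$.*

*Proof.* Put $y=(S,0,0)$. It suffices to check that $\langle z-\mathcal F_0z-y,z'-y\rangle\le0$ for every generator $z'$.

For $z'=(x',0,0)$ with $x'\in K$, this product is $(\mu-1)(\langle S,x'\rangle-1)\le0$. For $z'=z_{w'}$ it equals

$$1-\mu+t\delta^{-2}+\langle p,w'\rangle\delta^{-4}+\varphi\langle w,w'\rangle-\Lambda(1-\langle w,w'\rangle).\tag{5.6}$$

If $w'\ne w$, then $1-\langle w,w'\rangle\ge2/m$. By (5.2), (5.6) is then at most $(\lambda+21)\delta^{-4}-2\Lambda/m<0$.

If $w'=w$, we use $\psi=0$ and $\kappa\ge(1-\delta^2)t\ge t/2$. Then (5.6) is at most $2t\delta^{-2}+2t-8\kappa\delta^{-2}\le0$.

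Hence $\mathcal Tz=y$. Finally, $\|z-y\|\ge\|\xi-\xi'\|=\delta\|V\|>\delta^2\varepsilon_0$. □

### 5.2. The lower bound

**Theorem 5.4.** *Fix $\ell>0$. Consider problems on compact convex sets that satisfy Assumption 3.1 with $\alpha=1$ and $L=\ell$, in either of the following cases:*

(a) *$\ell>1$ and $h=0$;*

(b) *$h$ is continuous, concave, non-convex, and prox-convex on $\mathcal C$ with value $1$.*

*There are $\varepsilon,c>0$, depending only on $\ell$, with the following property. For every sufficiently large even $d$ there is a family of such problems in $\mathbb R^d$, with common $\mathcal C$ and $h$ and with unique solutions, on which any $\mathcal T$-method that returns an $\varepsilon$-solution of each problem with probability at least $3/4$ needs at least $2^{cd}$ evaluations in the worst case.*

*Proof.* In case (a), take $M=0$ and $(\mathcal F,h)=(\mathcal F_0,0)$.

In case (b), take $M=1$. The function $h_0$ vanishes at the unit vectors of $K$ and is positive at midpoints of distinct ones, so it is not convex. Fix $w_0\in\mathcal W$ independently of the hidden data, and put

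$$b=-m\Delta^2(0,0,\delta^2w_0),\qquad h=h_0+\langle b,\cdot\rangle,\qquad\mathcal F=\mathcal F_0-b.$$

This leaves $\mathcal T$, $\Omega$ and Assumption 3.1 unchanged. For $v\in\mathcal C$ and any generator $z'\ne z_{w_0}$,

$$\langle v-b-z_{w_0},z'-z_{w_0}\rangle\le\Delta^2-2\Delta^2<0.$$

So $P_{\mathcal C}(v-b)=z_{w_0}$. By (5.4), $h_0$ satisfies the prox inequality at $v-b$. Equivalently, $h$ satisfies it at $v$. Hence $h$ is prox-convex on $\mathcal C$.

In both cases let $(U,w)$ vary, and set $\varepsilon=\delta^4\varepsilon_0/3$, so that $\varepsilon\Delta\le\delta^2\varepsilon_0$. Suppose a $\mathcal T$-method succeeds on each problem with probability at least $3/4$, using at most $N$ evaluations. Count its output as one more query.

We use it to find an approximate fixed point of $U$. Simulate the method for at most $N+1$ queries. At a query $z$, evaluate $U(\xi/\delta)$. If $\|V\|\le\delta\varepsilon_0$, stop and return $\xi/\delta$, which meets the requirement of Lemma 2.2. Otherwise answer $(S,0,0)$. The simulation does not involve $w$.

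Fix $U$, and draw $w$ uniformly from $\mathcal W$, independently of the method's random choices. For a fixed $z\in\mathcal C$, the number $\langle p,w\rangle$ is a sum of $m$ independent centered terms, each of absolute value at most $t/m$. Hoeffding's inequality gives

$$\Pr\big(\langle p,w\rangle>\delta^2t\big)\le\exp(-m\delta^4/2).$$

So, except with probability $(N+1)\exp(-m\delta^4/2)$, every simulated query satisfies $\langle p,w\rangle\le\delta^2t$.

On this event, suppose the simulation returns no point. By Lemma 5.3 all its answers are the true values of $\mathcal T$ for the problem $(U,w)$. The simulated run is then the true run, and by the same lemma its output is not an $\varepsilon$-solution.

Consequently, for every $U$, the simulation fails with probability at most

$$\tfrac14+(N+1)\exp(-m\delta^4/2).$$

Either this exceeds $\frac13$, or Lemma 2.2 applies. Thus

$$N+1\ge\min\big\{\tfrac1{12}\exp(m\delta^4/2),\ 2^{c_0m}\big\}.$$

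Since $d=2m+2$, the theorem follows. □

**Corollary 5.5.** *Fix $\ell>0$, and consider the problems satisfying Assumption 3.1 with $L/\alpha=\ell$, $h$ convex and $\mathcal C$ compact. For every $\varepsilon>0$ some $\mathcal T$-method finds an $\varepsilon$-solution with a number of evaluations depending only on $\varepsilon$ and $\ell$, if and only if $\ell\le1$.*

*Proof.* For $\ell\le1$, apply Theorem 3.6(b), first choosing $\nu$ small and then $N$ large. For $\ell>1$, apply Theorem 5.4(a). □

**Remark 5.6.** For $\ell<1$, the problems in Theorem 5.4(b) satisfy all five hypotheses of [12, Assumption 3.1]. Those hypotheses restrict $\mathcal F$ only on $\mathcal C$, so allowing queries outside $\mathcal C$ does not help: the extension $\mathcal Fz:=\mathcal F(P_{\mathcal C}z)+z-P_{\mathcal C}z$ gives $\mathcal T=\mathcal T\circ P_{\mathcal C}$. With separate access to $\mathcal F$, Remark 3.3 solves the same problems in a number of steps independent of $d$.

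## 6. Final Remark

Under the Minty condition, access to $\mathcal F$ beyond the forward-backward map can reduce the number of evaluations from exponential in $d$ to independent of $d$. For non-convex prox-convex $h$ this happens however small $L/\alpha$ is, so no inertial or averaging rule can efficiently replace that access. For convex $h$, dimension-free bounds from $\mathcal T$ alone exist exactly when $L\le\alpha$. For monotone $\mathcal F$ they exist for every $L/\alpha$. We have not shown that the rates in Theorem 3.6 are optimal, and we do not know whether a polynomial rate is possible at $L=\alpha$.
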